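# A Short Proof of the Borwein–Fitzpatrick Theorem on Weak* Limits

Claude

*Autonomous unpublished manuscript*

In this note we reprove a theorem of Borwein and Fitzpatrick on decreasing sequences of bounded sets in the dual of a Banach space $E$. The sequential weak* limit set is weak* dense in the topological one if the dual ball is weak* sequentially compact, and equals it if $E$ is a subspace of a weakly compactly generated space. The proof uses nothing deeper than the Hahn–Banach and Banach–Alaoglu theorems.

*Keywords:* angelic space, bornological limit derivative, weakly compactly generated, weak* sequential compactness.

*2020 Mathematics Subject Classification:* Primary: 46B26, 49J52. Secondary: 46A50.

## 1. Introduction

In this note we give an elementary proof of Theorem 2.3 of Borwein and Fitzpatrick [1], the result behind their comparison of sequential and topological limit derivatives (see also [7, Chapter 3]). Its harder half concerns bounded sets in the dual of a subspace of a weakly compactly generated space. The original proof combines the factorization theorem of [3], the angelicity of weakly compact sets, a metrizability argument and a diagonal selection. We replace all four by one induction, of the kind used for the Eberlein–Šmulian theorem (see [2], [4], [9], [11], [12]), which produces the required sequence directly.

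Section 2 contains the proof, its consequence for limit derivatives, and a comparison with earlier arguments. Section 3 uses two known examples to show where the hypotheses enter.

## 2. Positive results

Spaces are real, $B^*$ is the closed unit ball of $E^*$, and a bar over a subset of a dual space denotes its weak* closure. A Banach space is *weakly compactly generated (WCG)* if it is the closed linear span of a weakly compact set.

We use three textbook facts [10, Chapter 3]:

- A continuous linear functional on a subspace has an extension with the same norm.
- A norm closed linear subspace is weakly closed.
- Closed balls in a dual space are weak* compact.

**Theorem 2.1** (Borwein and Fitzpatrick [1]). *Suppose $E$ is a Banach space and $A_1\supseteq A_2\supseteq\cdots$ are bounded subsets of $E^*$. Write $\mathcal L_t:=\bigcap_n\overline{A_n}$, and write $\mathcal L_\sigma$ for the set of limits of weak\* convergent sequences $(x_n^*)$ with $x_n^*\in A_n$ for all $n$.*

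(a) *When $B^*$ is weak\* sequentially compact, $\mathcal L_t=\overline{\mathcal L_\sigma}$.*

(b) *When $E$ is a subspace of a WCG space, $\mathcal L_t=\mathcal L_\sigma$. In particular, $\mathcal L_\sigma$ is then weak\* closed.*

**Proof.** A sequence with $x_n^*\in A_n$ is eventually in each $A_m$, so $\overline{\mathcal L_\sigma}\subseteq\mathcal L_t$. For the reverse inclusions, fix $x^*\in\mathcal L_t$.

(a) Given a weak* closed neighbourhood $W$ of $x^*$, pick $x_n^*\in A_n\cap W$. Some subsequence $(x^*_{n_j})$ has a weak* limit, which lies in $W$. It also lies in $\mathcal L_\sigma$, since $x_{n_j}^*\in A_{n_j}\subseteq A_j$. Such neighbourhoods form a base at $x^*$, so $x^*\in\overline{\mathcal L_\sigma}$.

(b) Let $E\subseteq Y$, where $Y$ is the closed linear span of a weakly compact set $K$, and take $r$ with $A_1\subseteq rB^*$. Put
$$H_n:=\{y^*\in Y^*:\ \|y^*\|\le r,\ y^*|_E\in A_n\}.$$
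Restriction to $E$ maps $\overline{H_n}$ onto a weak* compact set that contains $A_n$, and hence contains $x^*$. So some $z_n^*\in\overline{H_n}$ extends $x^*$.

Starting from $D_0:=\emptyset$, choose alternately $u_n\in H_n-z_n^*$ and a finite set $D_n$ with $D_{n-1}\subseteq D_n\subseteq K$, so that

1. $|u_n(d)|<1/n$ for all $d\in D_{n-1}$;
2. for each $k\in K$ there is $d\in D_n$ with $|u_i(k-d)|<1/n$ for $i=1,\dots,n$.

The first choice is possible because $z_n^*\in\overline{H_n}$. The second is possible because $(u_1,\dots,u_n)$ maps $K$ onto a bounded, hence totally bounded, subset of $\mathbb R^n$.

Since $\|u_n\|\le 2r$, the linear subspace
$$N:=\{y\in Y:\ u_n(y)\to0\}$$
is norm closed, and so weakly closed. By (1) it contains every $D_m$. Given $k\in K$, take $d_n\in D_n$ as in (2), and let $d$ be a weak cluster point of $(d_n)$. Then $d\in N$. For each $i$ we have $u_i(d_n)\to u_i(k)$ as $n\to\infty$, so $u_i(k)=u_i(d)$. Hence $k\in N$ as well.

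Thus $N\supseteq K$, and so $N=Y$. The functionals $(z_n^*+u_n)|_E=x^*+u_n|_E$ therefore converge weak* to $x^*$, and the $n$th of them belongs to $A_n$. □

**Remark 2.2.** The argument for (a) is that of [1], with a reindexing step omitted.

In (b), the idea of choosing finite sets and functionals alternately goes back to Eberlein [4] and Whitley [12]. Cohen [2] used it to prove sequential denseness, Pryce [9] carried it to function spaces, and Vogt [11] to weak* topologies. Condition (1) can also be read as a strategy in Gruenhage's game [5].

The simplification here comes from running that induction directly on the sets $H_n-z_n^*$ and finishing with the subspace $N$. Weak closedness of $N$ carries convergence from the finite sets to $K$, and then to $Y$. No subsequence is extracted, and no cluster point of $(u_n)$ is needed. Since each $z_n^*$ is chosen separately, the inclusion $\mathcal L_t\subseteq\mathcal L_\sigma$ in (b) holds for uniformly bounded sets $A_n$ even if they are not nested.

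We now turn to limit derivatives. Let $\Phi$ assign a possibly empty subset of $E^*$ to each point of $E$. Set
$$\Phi_t(x):=\bigcap_{\varepsilon>0}\ \overline{\bigcup_{\|y-x\|<\varepsilon}\Phi(y)},$$
and let $\Phi_\sigma(x)$ consist of the weak* limits of sequences $x_n^*\in\Phi(x_n)$ with $x_n\to x$.

**Corollary 2.3.** *Let $E$ be a Banach space, and suppose that $\bigcup_{\|y-x\|<\delta}\Phi(y)$ is bounded for some $\delta>0$.*

(a) *When $B^*$ is weak\* sequentially compact, $\Phi_t(x)=\overline{\Phi_\sigma(x)}$.*

(b) *When $E$ is a subspace of a WCG space, $\Phi_t(x)=\Phi_\sigma(x)$.*

**Proof.** Apply Theorem 2.1 to $A_n:=\bigcup_{\|y-x\|<\delta/n}\Phi(y)$. The definitions give $\mathcal L_t=\Phi_t(x)$ and $\mathcal L_\sigma\subseteq\Phi_\sigma(x)$. Every sequence $x_n\to x$ has a subsequence with $\|x_{n_j}-x\|<\delta/j$, so $\Phi_\sigma(x)\subseteq\mathcal L_\sigma$ too. □

If $f$ has Lipschitz constant $L$ near $x$ and $\beta$ is a bornology, then the $\beta$-derivatives and $\beta$-subderivatives of $f$ near $x$ have norm at most $L$. Taking $\Phi=\nabla_\beta f$ and $\Phi=\partial_\beta f$ therefore gives all four parts of [1, Theorem 2.6].

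**Remark 2.4.** The shortest other route to Theorem 2.1(b) that we know starts from the fact that $B^*$ is weak* *angelic*. This means that each point in the weak* closure of a subset of $B^*$ is the limit of a sequence from that subset. For subspaces of WCG spaces, this follows by embedding the dual ball of $Y$ in $C(K)$ with the pointwise topology, quoting the angelicity of that space [9], and passing to a continuous image.

One must then go from a single set to a decreasing sequence of sets. This step is known in general topology (see [6], [8]), and the translation argument familiar from topological groups [8] runs as follows. Assume $E\neq\{0\}$ and $x^*=0\in\mathcal L_t$, and choose $e\in E$ and $e^*\in E^*$ with $e^*(e)=1$. The bounded set
$$S:=\bigcup_n\{a+e^*/n:\ a\in A_n,\ |a(e)|<1/(2n)\}$$
has every $e^*/n$ in its weak* closure, and hence also $0$. By angelicity, some sequence $a_j+e^*/n_j$ of points of this form tends weak* to $0$. Its values at $e$ exceed $1/(2n_j)$, so $n_j\to\infty$ and $a_j\to0$ weak*. After passing to a subsequence, $n_j\ge j$ and so $a_j\in A_j$.

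This shows that weak* angelicity of $B^*$ suffices for $\mathcal L_t=\mathcal L_\sigma$, a point left open in [1, Remark 2.4]. As a proof of (b), however, it leaves the main work inside the angelicity theorem. That theorem is usually proved by an induction of Whitley's type, or by combining countable tightness with metrizability. The proof of Theorem 2.1 needs neither that theorem nor the translation argument, and it yields the angelicity of $B^*$ as the special case of constant $A_n$.

## 3. Limiting examples

The proof of Theorem 2.1(b) relies on a norm bound for the $A_n$ and on weak compactness of $K$. Neither can be dropped.

**Example 3.1.** *Unbounded decreasing sets in $\ell_2$ for which $\mathcal L_\sigma$ is empty and $\mathcal L_t$ is not.*

This is a classical example. Let $A_n:=\{\sqrt k\,e_k:k\ge n\}$, where $(e_k)$ is the unit vector basis. Every sequence $x_n^*\in A_n$ is unbounded, so $\mathcal L_\sigma=\emptyset$. If $0\notin\overline{A_n}$ for some $n$, there would be $x_1,\dots,x_m\in\ell_2$ and $\varepsilon>0$ with $\sum_i|x_i(k)|^2\ge\varepsilon^2/k$ for all $k\ge n$. Summing over $k$ gives a contradiction, so $0\in\mathcal L_t$. Thus both parts of the theorem fail without boundedness, even in Hilbert space. □

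**Example 3.2.** *A space with weak\* sequentially compact dual ball in which $\mathcal L_t\ne\mathcal L_\sigma$.*

Following [1, Example 3.4], take $E:=C[0,\omega_1]$. This is an Asplund space, so $B^*$ is weak* sequentially compact (see [1, Section 2]). Let every $A_n$ be the set of point masses $\delta_\alpha$ with $\alpha<\omega_1$. Then $\delta_{\omega_1}\in\mathcal L_t$. Any sequence of countable ordinals $\alpha_n$ is bounded by some $\gamma<\omega_1$. The indicator function of $(\gamma,\omega_1]$ is continuous, vanishes at every $\alpha_n$, and equals $1$ at $\omega_1$. Hence $\delta_{\omega_1}\notin\mathcal L_\sigma$, and the closure in Theorem 2.1(a) cannot be omitted.

If the proof of (b) is attempted here with $Y=E$ and $K$ the unit ball, the induction still goes through. The only step that fails is the existence of the weak cluster point $d$. □
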